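# A Short Proof of the Stability of Space-Time Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hadou, Kanatsoulis and Ribeiro that space-time graph neural networks (ST-GNNs) with integral Lipschitz filters are stable to relative graph perturbations and to time warping. No filter is expanded in a power series. The graph perturbation is handled by an exact identity between two eigenbases, and the time warp by a commutator computed on pure tones. Both estimates are non-asymptotic, and together they give the original theorem with its original constants. They also show that the time warp contributes only $O(\epsilon^{3/2})$, and that only the first derivative of the warping error needs to be controlled.

## 1 Introduction

ST-GNNs process signals that are supported on a graph and evolve in continuous time. Hadou et al. (2022) introduced them and bounded their sensitivity to a relative graph perturbation of size $\epsilon_s$ combined with a time warp of size $\epsilon_\tau$. For $L$ layers and $N$ nodes, their main theorem bounds the change in the output by

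$$2CL\epsilon_s(1+\delta\sqrt N)+CL\kappa\epsilon_\tau+O(\epsilon^2).$$

Their proof expands the exponential of the shift operator, linearizes each power, and resums the resulting series under spectral integrals. Because the time shift operator is unbounded, the discarded terms are hard to control. Some steps are also formal, such as giving $\int_0^\infty d\omega$ a finite value. This leads us to ask: *can stability be read directly from the integral Lipschitz inequality?*

It can, by two observations. First, each entry of the difference between two graph filters, written between the two eigenbases, contains the very quotient that this inequality bounds. Second, the inequality also bounds the commutator of a time filter with a sinusoidal warp, and a general warp is a superposition of these. We need not track sharp constants in the second step, because the hypotheses make the warp smaller than first order. Our tools are Plancherel's theorem, the chain rule, and the Cauchy–Schwarz and Minkowski inequalities.

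Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the entire proof. Appendix D comments on the hypotheses and is not needed for the proof.

**Notation:** We write $j=\sqrt{-1}$, $\|\cdot\|$ for operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix, and $\|\cdot\|_p$ for $L^p$ norms. The Fourier transform is normalized by $u(\tau)=\int(\mathcal Fu)(\nu)e^{j\nu\tau}d\nu$. The *multiplier* with symbol $g$ maps $\mathcal Fu$ to $g\,\mathcal Fu$. Its norm on $L^2$ is at most $\sup|g|$.

## 2 Related Work

**Graph Perturbations.** The relative perturbation model and the constant $2C(1+\delta\sqrt N)$ come from Gama et al. (2020), who use a first-order expansion. We keep two of their ideas: splitting the error matrix into aligned and misaligned parts, and propagating errors layer by layer. Parada-Mayorga and Ribeiro (2020) organize such expansions through Fréchet derivatives. Our Lemma 1 instead adapts the classical eigenbasis proof of the Lipschitz estimate in the Frobenius norm (see Kittaneh, 1985). Koke (2023) applied estimates of that type to graph networks.

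**Time Warping.** Mallat (2012) reduced deformation stability to commutator bounds. The closest argument to our Appendix B is that of Getter and Trapasso (2026). Following Mallat, they conjugate along a straight path of diffeomorphisms, and they treat the resulting commutator by paradifferential methods. We use the same kind of path. For our commutator, the standard device of decomposing the coefficient into tones is enough, together with the inequality of Carlson (1934).

**Space-Time Architectures.** Later stability results concern random edge losses (Hadou et al., 2022b) and perturbations of the spatial graph in graph-time networks (Sabbaqi and Isufi, 2022). We know of no proof of the joint graph and time-warp theorem besides the original one.

## 3 Space-Time Graph Neural Networks

We use the model of Hadou et al. (2022). Signals $\mathcal X$ belong to $\mathbb R^N\otimes L^2(\mathbb R)$. The graph shift operator (GSO) is a real symmetric matrix $\mathbf S=\mathbf V\operatorname{diag}(\lambda_i)\mathbf V^H$ with $\mathbf V$ unitary. The time shift operator (TSO) is $\mathcal L_\tau=\partial/\partial\tau$. The joint shift, written there as $e^{-t\mathbf S\circ\mathcal L_\tau}$, acts on the two factors separately. A filter and its frequency response are therefore

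$$\mathbf H(\mathbf S,\mathcal L_\tau)=\int_0^\infty h(t)\,e^{-t\mathbf S}\otimes e^{-t\mathcal L_\tau}\,dt,\qquad \tilde h(\lambda,j\omega)=\int_0^\infty h(t)e^{-t(\lambda+j\omega)}dt. \tag{1}$$

We allow impulses in $h$, so finite impulse response (FIR) filters are included.

The original analysis takes the response to be analytic at all frequencies. We need less. Fix a compact interval $\Lambda$ whose interior contains the spectrum of $\mathbf S$, and let the second integral in (1) converge absolutely for $\lambda$ in a neighborhood of $\Lambda$. Then $\tilde h$ is smooth on the strip $\Lambda\times\mathbb R$.

An ST-GNN with $L$ layers and one feature per layer is the map $\boldsymbol\Phi:\mathcal X_0\mapsto\mathcal X_L$ given by

$$\mathcal X_\ell=\sigma\big(\mathbf H_\ell(\mathbf S,\mathcal L_\tau)\mathcal X_{\ell-1}\big),\qquad \ell=1,\dots,L. \tag{2}$$

The pointwise nonlinearity $\sigma$ must map $L^2(\mathbb R)$ into itself, so $\sigma(0)=0$. The original proof also uses this, in the form $\|\mathcal X_\ell\|_2\le\|\mathcal X_{\ell-1}\|_2$.

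## 4 Stability to Perturbations

### 4.1 Perturbation Models

The perturbed GSO $\hat{\mathbf S}$, again real symmetric, and the perturbed TSO $\hat{\mathcal L}_\tau$ satisfy the following conditions.

**(G)** For some permutation matrix $\mathbf P_0$,
$$\mathbf P_0^T\hat{\mathbf S}\mathbf P_0=\mathbf S+\mathbf{SE}+\mathbf{ES},\qquad \mathbf E=\mathbf{UMU}^H,\qquad \|\mathbf E\|\le\epsilon_s,$$
where $\mathbf U$ is unitary and $\mathbf M=\operatorname{diag}(m_i)$. The eigenvector misalignment is $\delta=(\|\mathbf U-\mathbf V\|+1)^2-1$.

**(T)** For some smooth real function $\xi$,
$$\hat{\mathcal L}_\tau=(1+\xi)\mathcal L_\tau,\qquad \|\xi\|_2\le\kappa\epsilon_\tau,\qquad \|\xi'\|_2=O(\epsilon_\tau^2).$$

We may take $\mathbf M$ real, since by symmetry (G) remains valid when $\mathbf E$ is replaced by $(\mathbf E+\mathbf E^H)/2$. The original version of (T) also bounds every higher derivative of $\xi$.

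Put $\epsilon=\max\{\epsilon_s,\epsilon_\tau\}$. Asymptotic statements refer to $\epsilon\to0$ with $\mathbf S$, the filters and the constants in (T) fixed. They are uniform in $\mathbf E$, $\xi$ and the input.

### 4.2 Distance Modulo Permutation and Translation

Two maps on signals, linear or not, are compared by

$$\|\boldsymbol\Phi-\hat{\boldsymbol\Phi}\|_{\mathcal P,\mathcal T}=\inf_{\mathbf P,\,s}\ \sup_{\|\mathcal X\|_2=1}\big\|\boldsymbol\Phi(\mathcal X)-e^{-s\mathcal L_\tau}\mathbf P^T\hat{\boldsymbol\Phi}(\mathbf P\mathcal X)\big\|_2,$$

where $\mathbf P$ ranges over permutation matrices and $s$ over $\mathbb R$. We always choose $\mathbf P=\mathbf P_0$ and $s=0$. Conjugating (1) or (2) by $\mathbf P_0$ just replaces $\hat{\mathbf S}$ by $\mathbf P_0^T\hat{\mathbf S}\mathbf P_0$. We therefore relabel the nodes so that $\mathbf P_0=\mathbf I$, and bound ordinary norms.

### 4.3 Stability of Space-Time Graph Filters

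**Definition 1 (Integral Lipschitz Filters).** A filter is integral Lipschitz with constant $C$ if, for all $\mathbf w_1=(\lambda_1,\omega_1)$ and $\mathbf w_2=(\lambda_2,\omega_2)$ in $\Lambda\times\mathbb R$,

$$\|\mathbf w_1+\mathbf w_2\|_2\,\big|\tilde h(\lambda_1,j\omega_1)-\tilde h(\lambda_2,j\omega_2)\big|\le2C\|\mathbf w_1-\mathbf w_2\|_2.$$

This is the original definition, required only on the strip. Freezing either variable of $\tilde h$ leaves a function $g$ of the other variable with

$$|a+b|\,|g(a)-g(b)|\le2C|a-b|. \tag{3}$$

Moreover, $K:=\sup_{\Lambda\times\mathbb R}|\partial_\lambda\tilde h|$ is finite. Indeed, letting $\mathbf w_2\to\mathbf w_1$ gives $|\partial_\lambda\tilde h|\le C$ for $|\omega|\ge1$, and the part of the strip with $|\omega|\le1$ is compact.

**Proposition 1 (Graph Perturbations).** *Let $\mathbf H$ be integral Lipschitz with constant $C$. Assume (G), with $\epsilon_s<1$ so small that $\Lambda$ contains all points within $2\epsilon_s\|\mathbf S\|$ of the spectrum of $\mathbf S$. Then*

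$$\|\mathbf H(\mathbf S,\mathcal L_\tau)-\mathbf H(\hat{\mathbf S},\mathcal L_\tau)\|\le\beta_s:=\frac{2C\epsilon_s}{1-\epsilon_s}+\big(2C+4K\|\mathbf S\|\epsilon_s\big)\,\delta\sqrt N\,\epsilon_s .$$

The two terms come from the aligned and the misaligned parts of $\mathbf E$.

**Proposition 2 (Time Perturbations).** *Let $\mathbf H$ be integral Lipschitz with constant $C$. Let $\hat{\mathcal L}_\tau=(1+\xi)\mathcal L_\tau$, where $\xi$ is smooth and real, $\xi,\xi'\in L^2$, and $\rho:=(\|\xi\|_2\|\xi'\|_2)^{1/2}<1$. Then, for every GSO $\mathbf A$ with spectrum in $\Lambda$,*

$$\|\mathbf H(\mathbf A,\mathcal L_\tau)-\mathbf H(\mathbf A,\hat{\mathcal L}_\tau)\|\le\beta_\tau:=\frac{3C\rho}{(1-\rho)^3}.$$

Under (T) we have $\rho=O(\epsilon_\tau^{3/2})$, which is why the factor $3$ does not appear in the joint bound.

**Theorem 1 (Filter Stability).** *Under (G) and (T), an integral Lipschitz filter with constant $C$ satisfies*

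$$\|\mathbf H(\mathbf S,\mathcal L_\tau)-\mathbf H(\hat{\mathbf S},\hat{\mathcal L}_\tau)\|_{\mathcal P,\mathcal T}\le2C\epsilon_s(1+\delta\sqrt N)+C\kappa\epsilon_\tau+O(\epsilon^2).$$

### 4.4 Stability of Space-Time Graph Neural Networks

We can now state the main theorem of Hadou et al. (2022).

**Theorem 2 (ST-GNN Stability).** *Let $\boldsymbol\Phi$ be the network (2), and let $\hat{\boldsymbol\Phi}$ be the same network run on $\hat{\mathbf S}$ and $\hat{\mathcal L}_\tau$. Suppose that*

- *(A1) every filter is integral Lipschitz with constant $C$, and $\|\mathbf H_\ell(\mathbf S,\mathcal L_\tau)\|\le1$;*
- *(A2) $\sigma$ is $1$-Lipschitz;*
- *(A3) the perturbations satisfy (G) and (T).*

*Then*

$$\|\boldsymbol\Phi-\hat{\boldsymbol\Phi}\|_{\mathcal P,\mathcal T}\le2CL\epsilon_s(1+\delta\sqrt N)+CL\kappa\epsilon_\tau+O(\epsilon^2).$$

The proof gives the explicit bound $(1+\beta_s+\beta_\tau)^L-1$, with $K$ maximized over the layers. In particular, the term $CL\kappa\epsilon_\tau$ can be replaced by $3CL\rho=O(\epsilon_\tau^{3/2})$.

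## 5 Conclusions

The stability of ST-GNNs follows from applying the scalar inequality (3) to pairs of graph eigenvalues and to pairs of time frequencies. Comparing the filters exactly removes the series and their remainders from the argument. It also shows that, under the original hypotheses, only the graph perturbation contributes at first order.

## A Proof of Proposition 1

**Lemma 1.** *Let $g$ be $K$-Lipschitz and satisfy (3) on $\Lambda$. Let $\mathbf A,\mathbf B$ be Hermitian matrices with spectra in $\Lambda$, and suppose that $\mathbf A-\mathbf B=\mathbf{AR}+\mathbf{RB}+\mathbf Q$. Then*
$$\|g(\mathbf A)-g(\mathbf B)\|_F\le2C\|\mathbf R\|_F+K\|\mathbf Q\|_F.$$

*Proof.* Let $\mathbf{Ax}=a\mathbf x$ and $\mathbf{By}=b\mathbf y$. The number $\mathbf x^H(g(\mathbf A)-g(\mathbf B))\mathbf y=(g(a)-g(b))\,\mathbf x^H\mathbf y$ vanishes if $a=b$. Otherwise it equals

$$\frac{g(a)-g(b)}{a-b}\,\mathbf x^H(\mathbf A-\mathbf B)\mathbf y=\frac{g(a)-g(b)}{a-b}\Big((a+b)\,\mathbf x^H\mathbf{Ry}+\mathbf x^H\mathbf{Qy}\Big).$$

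In both cases its modulus is at most $2C|\mathbf x^H\mathbf{Ry}|+K|\mathbf x^H\mathbf{Qy}|$. Take the $\ell^2$ norm as $\mathbf x$ and $\mathbf y$ range over orthonormal eigenbases of $\mathbf A$ and $\mathbf B$. ∎

*Proof of Proposition 1.* The Fourier transform in time turns $\mathbf H(\mathbf S,\mathcal L_\tau)$ into multiplication by the matrix $\tilde h(\mathbf S,j\omega)$, and likewise for $\hat{\mathbf S}$. By Plancherel's theorem, it suffices to fix $\omega$, put $g=\tilde h(\cdot,j\omega)$, and show that $\|g(\hat{\mathbf S})-g(\mathbf S)\|\le\beta_s$.

Let $\mathbf E_0=\mathbf{VMV}^H$, and let
$$\mathbf B=\mathbf S+\mathbf{SE}_0+\mathbf E_0\mathbf S=\mathbf V\operatorname{diag}\big((1+2m_i)\lambda_i\big)\mathbf V^H.$$
Both $\hat{\mathbf S}$ and $\mathbf B$ are within $2\epsilon_s\|\mathbf S\|$ of $\mathbf S$, so their spectra lie in $\Lambda$. By (3),

$$\|g(\mathbf B)-g(\mathbf S)\|=\max_i\big|g((1+2m_i)\lambda_i)-g(\lambda_i)\big|\le\max_i\frac{2C|m_i|}{|1+m_i|}\le\frac{2C\epsilon_s}{1-\epsilon_s}. \tag{4}$$

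The rest of the error matrix is $\mathbf R=\mathbf E-\mathbf E_0=(\mathbf U-\mathbf V)\mathbf{MU}^H+\mathbf{VM}(\mathbf U-\mathbf V)^H$. Hence $\|\mathbf R\|_F\le2\|\mathbf U-\mathbf V\|\sqrt N\epsilon_s\le\delta\sqrt N\epsilon_s$. We have

$$\hat{\mathbf S}-\mathbf B=\mathbf{SR}+\mathbf{RS}=\hat{\mathbf S}\mathbf R+\mathbf{RB}+\mathbf Q,\qquad \mathbf Q=(\mathbf S-\hat{\mathbf S})\mathbf R+\mathbf R(\mathbf S-\mathbf B),$$

with $\|\mathbf Q\|_F\le4\epsilon_s\|\mathbf S\|\|\mathbf R\|_F$. Lemma 1 gives $\|g(\hat{\mathbf S})-g(\mathbf B)\|\le(2C+4K\|\mathbf S\|\epsilon_s)\,\delta\sqrt N\epsilon_s$. Adding (4) finishes the proof. ∎

## B Proof of Proposition 2

We use Carlson's inequality: if $u,u'\in L^2(\mathbb R)$, then

$$\|u\|_\infty\le\|\mathcal Fu\|_1\le(\|u\|_2\|u'\|_2)^{1/2}. \tag{5}$$

To see the second inequality, apply Cauchy–Schwarz with the weight $r^2+\nu^2$, and then Plancherel's theorem. This gives $\|\mathcal Fu\|_1^2\le\frac\pi r\cdot\frac1{2\pi}(r^2\|u\|_2^2+\|u'\|_2^2)$. For $u\neq0$, take $r=\|u'\|_2/\|u\|_2$.

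**Lemma 2.** *Let $G$ be a multiplier whose symbol $g$ satisfies (3) on $\mathbb R$. If $v$ is smooth with $v',v''\in L^2$, and $y\in C_c^\infty(\mathbb R)$, then*
$$\|v\,Gy'-G(vy')\|_2\le3C\,(\|v'\|_2\|v''\|_2)^{1/2}\,\|y\|_2.$$

*Proof.* Taking $b=0$ in (3) gives $|g-g(0)|\le2C$, so any two values of $g$ differ by at most $4C$. Since $2|a|\le|a+b|+|a-b|$, it follows from (3) that $|a|\,|g(a)-g(b)|\le3C|a-b|$.

For a pure tone $e_\nu(\tau)=e^{j\nu\tau}$, we have
$$e_\nu Gy'-G(e_\nu y')=e_\nu\,D_\nu y,$$
where $D_\nu$ is the multiplier with symbol $j\omega\,(g(\omega)-g(\omega+\nu))$. Thus $\|D_\nu\|\le3C|\nu|$.

For general $v$, put $c=\mathcal F(v')\in L^1$ and write $v=v(0)+\int c(\nu)\frac{e_\nu-1}{j\nu}\,d\nu$. The integrand is bounded by $|c(\nu)||\tau|$. After multiplication by $y'$, the integral therefore converges absolutely in $L^2$, and $G$ passes under it. Constants commute with $G$, so

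$$v\,Gy'-G(vy')=\int\frac{c(\nu)}{j\nu}\,e_\nu D_\nu y\,d\nu.$$

The right side has norm at most $3C\|c\|_1\|y\|_2$. Apply (5) to $u=v'$. ∎

*Proof of Proposition 2.* By (5), $\|\xi\|_\infty\le\rho$. Put $q=1/(1-\rho)$ and define, for $s\in[0,1]$,

$$\psi(\tau)=\int_0^\tau\frac{du}{1+\xi(u)},\qquad \psi_s(\tau)=(1-s)\tau+s\psi(\tau),\qquad T_sx=x\circ\psi_s.$$

Since $1/q\le\psi_s'\le q$, each $\psi_s$ is a diffeomorphism of $\mathbb R$, and $\|T_s^{\pm1}\|\le\sqrt q$. The chain rule gives $\hat{\mathcal L}_\tau=T_1\mathcal L_\tau T_1^{-1}$, and hence $e^{-t\hat{\mathcal L}_\tau}=T_1e^{-t\mathcal L_\tau}T_1^{-1}$. After diagonalizing $\mathbf A$ in (1), it suffices to bound $\|T_1GT_1^{-1}-G\|$, where $G$ has symbol $g(\omega)=\tilde h(\lambda,j\omega)$ for a fixed $\lambda\in\Lambda$.

Let $v_s=(\partial_s\psi_s)\circ\psi_s^{-1}$ be the velocity of the path. Differentiating $v_s(\psi_s(\tau))=\psi(\tau)-\tau$ twice in $\tau$ gives

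$$v_s'\circ\psi_s=\frac{-\xi}{1+(1-s)\xi},\qquad (v_s''\circ\psi_s)\,\psi_s'=\frac{-\xi'}{(1+(1-s)\xi)^2}.$$

As $1+(1-s)\xi\ge1/q$, a change of variables yields $\|v_s'\|_2^2\le q^3\|\xi\|_2^2$ and $\|v_s''\|_2^2\le q^5\|\xi'\|_2^2$. Therefore

$$(\|v_s'\|_2\|v_s''\|_2)^{1/2}\le q^2\rho. \tag{6}$$

Now take $x\in C_c^\infty(\mathbb R)$ and put $y_s=T_s^{-1}x$. Differentiating $y_s\circ\psi_s=x$ in $s$ gives $\partial_sy_s=-v_sy_s'$. The function $y_s(\tau)$ is smooth and compactly supported on $[0,1]\times\mathbb R$, and $g$ is bounded. So the Fourier integral for $Gy_s(\tau)$ can be differentiated in both variables, and pointwise in $\tau$,

$$\partial_s\big(T_sGT_s^{-1}x\big)=\partial_s\big((Gy_s)\circ\psi_s\big)=T_s\big(v_s\,Gy_s'-G(v_sy_s')\big).$$

By Lemma 2 and (6), the right side has norm at most $\sqrt q\cdot3Cq^2\rho\cdot\sqrt q\,\|x\|_2=\beta_\tau\|x\|_2$. Integrating over $s\in[0,1]$ with Minkowski's inequality gives $\|T_1GT_1^{-1}x-Gx\|_2\le\beta_\tau\|x\|_2$. Since $C_c^\infty$ is dense in $L^2$, the proposition follows. ∎

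## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For small $\epsilon$, apply Proposition 1, and then Proposition 2 with $\mathbf A=\hat{\mathbf S}$. The two filters differ in operator norm by at most $\beta:=\beta_s+\beta_\tau$. Since $\delta\le8$, we have $\beta_s=2C\epsilon_s(1+\delta\sqrt N)+O(\epsilon_s^2)$. The arithmetic–geometric mean inequality and (T) give

$$\beta_\tau=3Cq^3(\|\xi\|_2\|\xi'\|_2)^{1/2}\le C\|\xi\|_2+\tfrac94Cq^6\|\xi'\|_2\le C\kappa\epsilon_\tau+O(\epsilon_\tau^2).\qquad∎$$

*Proof of Theorem 2.* Let $\mathbf H_\ell$ and $\hat{\mathbf H}_\ell$ be the original and perturbed filters, and take $\beta$ as above with $K$ maximized over the layers. Then $\|\mathbf H_\ell-\hat{\mathbf H}_\ell\|\le\beta$ and $\|\hat{\mathbf H}_\ell\|\le1+\beta$.

Feed the same unit-norm input to both networks, and put $d_\ell=\|\mathcal X_\ell-\hat{\mathcal X}_\ell\|_2$. By (A1), (A2) and $\sigma(0)=0$, we have $\|\mathcal X_\ell\|_2\le1$ for all $\ell$. Hence

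$$d_\ell\le\|(\mathbf H_\ell-\hat{\mathbf H}_\ell)\mathcal X_{\ell-1}\|_2+\|\hat{\mathbf H}_\ell(\mathcal X_{\ell-1}-\hat{\mathcal X}_{\ell-1})\|_2\le\beta+(1+\beta)d_{\ell-1}.$$

Since $d_0=0$, this gives $d_L\le(1+\beta)^L-1=L\beta+O(\epsilon^2)$. Substituting the estimates for $\beta_s$ and $\beta_\tau$ proves the theorem. ∎

## D Remarks on the Hypotheses

**The class of filters.** Two narrow readings of the original statement are degenerate.

- An FIR response is periodic in $\omega$. Shifting both points of Definition 1 by many periods shows that an integral Lipschitz FIR response is constant.
- An entire response that is integral Lipschitz on the whole plane is constant, by Liouville's theorem applied to $z\tilde h'(z)$ with $z=\lambda+j\omega$.

Our theorems contain both cases, but the proofs do not use this degeneracy, and the class on a strip is nontrivial. For example, $h(t)=\gamma e^{-\alpha t}$ with $\alpha>-\min\Lambda$ has response $\gamma/(\alpha+z)$. It satisfies Definition 1 because $|z_1+z_2|/(|\alpha+z_1||\alpha+z_2|)$ is bounded on the strip.

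**The perturbed shift.** We took $e^{-t\hat{\mathcal L}_\tau}$ to be the exponential of $\hat{\mathcal L}_\tau$, as the original proof does. Section 4.2 of Hadou et al. (2022) also describes it as the map $x\mapsto x(\tau-t-t\xi(\tau))$, which is a different operator. Proposition 2, and with it both theorems, holds under that reading too.

Indeed, let $G_r$ be the multiplier with symbol $g((1+r)\omega)$, and let $x\in C_c^\infty$. The perturbed output at time $\tau$ is then $(G_rx)(\tau)$ with $r=\xi(\tau)$. It differs from $(G_0x)(\tau)$ by at most $\int_{-\rho}^{\rho}|\partial_rG_rx(\tau)|\,dr$. By (3), $|\omega g'(\omega)|\le C$, so the symbol of $\partial_rG_r$ is bounded by $Cq$. Minkowski's inequality then bounds the operator difference by $2Cq\rho\le\beta_\tau$.
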